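\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\C}{\mathbb{C}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\textbf{\Large The projective characterization of the Cauchy family\\ on a complex Hilbert space}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Among the distributions on $\C^p$ that give no mass to hyperplanes, the Cauchy distributions are the only ones whose projective images are all affine images.
This is shown to fail on an infinite-dimensional separable complex Hilbert space, where non-Cauchy distributions with the same property are weakly dense among all probability measures.
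A single symmetry restores the conclusion.
A distribution that has this property and gives no mass to closed hyperplanes is Cauchy if and only if it is preserved by some non-identity projective transformation whose matrix is a compact perturbation of the identity.
\end{abstract}

\section{Introduction}

Cauchy distributions can be recognized from their behaviour under fractional linear maps.
We say that a distribution has \emph{Knight's property} if each of its projective images is also one of its affine images.
Among distributions that give no mass to hyperplanes, this property singles out the Cauchy family on the line \citep{kni76a}, on $\mathbb{R}^p$ \citep{kni76b,dun87} and on $\C^p$ \citep{kat}.
The last of these families consists of the affine images of the density $\pi^{-p}\,p!\,(1+\|z\|^2)^{-(p+1)}$.
\citet{dun88} proved a similar theorem for the conformal group.
All these results are finite-dimensional, although neither the property nor the family on $\C^p$ needs the dimension to be finite.
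To our knowledge, it has not been asked whether the characterization holds for $p=\infty$.

This paper answers the question for the complex Hilbert space $H=\ell^2$.
Let $Y_0,Y_1,\ldots$ be jointly circular complex Gaussian variables with mean zero, such that $\sum|Y_j|^2<\infty$ almost surely and no non-zero continuous linear functional of $(Y_j)$ vanishes almost surely.
We call the law of
\begin{equation}
Z=(Y_1/Y_0,\,Y_2/Y_0,\,\ldots) \label{eq:cauchy}
\end{equation}
a Cauchy distribution on $H$.
By Lemma 1 of \citet{kat}, the same definition with $p+1$ variables gives their family on $\C^p$.

The answer depends on the group.
If the matrices of the transformations are compact perturbations of the identity, the characterization holds.
If all bounded invertible matrices are allowed, it fails: every finite mixture of Cauchy distributions on $\C^p$ is a marginal of a distribution on $H$ with Knight's property.
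Among distributions with Knight's property and no mass on closed hyperplanes, the Cauchy distributions are exactly those with a non-trivial symmetry in the smaller group.

Section 2 introduces the two groups.
Section 3 states and proves the results, and Section 4 discusses their bearing on other families and on related work.

\section{Two groups of transformations}

Let $\GL$ be the group of bounded invertible operators on $H\oplus\C$, and let $\GL_c$ be the subgroup of those $g$ for which $g-I$ is compact.
To $g\in\GL$ corresponds the projective transformation
$$
M_g(z)=\frac{az+b}{cz+d},\qquad g=\begin{pmatrix} a& b\\ c& d\end{pmatrix},
$$
where $a$ is an operator on $H$, $b\in H$, $c$ is a continuous linear functional and $d\in\C$.
The matrices with $c=0$ form the affine subgroup $\Aff$.

A Borel probability measure $\mu$ on $H$ is called \emph{nondegenerate} if $\mu\{z\,;\,cz+d=0\}=0$ whenever $(c,d)\ne0$.
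Its image $g\cdot\mu$ under $M_g$ is then defined and is again nondegenerate.
Such a measure has Knight's property if, for every $g\in\GL$, there is $\alpha\in\Aff$ with $g\cdot\mu=\alpha\cdot\mu$.

It is convenient to work in the dual space $E$ of $H\oplus\C$.
We identify $u\in E$ with the affine function $z\mapsto u(z,1)$, regarded as a random variable on $(H,\mu)$.
The constant $z_0=1$ and the coordinates $z_1,z_2,\ldots$ form an orthonormal basis of $E$.
The transpose $g'u=u\circ g$ runs through the group $\GL(E)$ of bounded invertible operators on $E$ as $g$ runs through $\GL$, and
$$
(u/v)\circ M_g=(g'u)/(g'v).
$$
A measure on $H$ is determined by the laws of the functions $u/z_0$.
Hence $g\cdot\mu=\mu$ if and only if $g'$ belongs to
$$
K_\mu=\bigl\{T\in\GL(E)\,;\ Tu/Tv\stackrel{\rm d}{=}u/v \mbox{ for all } u,v\in E,\ v\neq0\bigr\}.
$$
This is a norm-closed subgroup of $\GL(E)$, and it contains the non-zero scalars.

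\begin{lem}\label{lem:trans}
Let $\mu$ be nondegenerate and $g\in\GL$.
The solutions $\alpha\in\Aff$ of $g\cdot\mu=\alpha\cdot\mu$ are given by $\alpha'=T^{-1}g'$, where $T\in K_\mu$ and $Tz_0\in\C g'z_0$.
In particular, $\mu$ has Knight's property if and only if $K_\mu$ is transitive on $E\setminus\{0\}$.
\end{lem}

\begin{proof}
The equation says that $T=(\alpha^{-1}g)'=g'(\alpha')^{-1}$ lies in $K_\mu$, and $\alpha$ is affine exactly when $\alpha'z_0\in\C z_0$.
Every non-zero element of $E$ has the form $g'z_0$, and one can even take $g\in\GL_c$.
\end{proof}

For a Hermitian form $A$, linear in its first argument, we write $A(u)=A(u,u)$.
An operator $T$ is a \emph{similitude} of $A$ if $A\circ T$ is a positive multiple of $A$.
The Gaussian vector $Y\in H\oplus\C$ in (\ref{eq:cauchy}) has the covariance form $A(u,v)=\mathbb{E}\{u(Y)\overline{v(Y)}\}$ on $E$.
The forms that arise are the trace-class forms with $A(u)>0$ for $u\ne0$.
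Denote the corresponding Cauchy distribution by $\gamma_A$.
Under $\gamma_A$ the ratio $u/v$ has the law of $u(Y)/v(Y)$, so every similitude of $A$ in $\GL(E)$ lies in $K_{\gamma_A}$.
Since $1/v(Y)$ is integrable, regression of $u(Y)$ on $v(Y)$ gives
\begin{equation}
\mathbb{E}\{u(Y)/v(Y)\}=A(u,v)/A(v). \label{eq:mean}
\end{equation}

\section{Main results and their proofs}

\begin{thm}\label{thm:char}
For a nondegenerate probability measure $\mu$ on $H$, the following are equivalent.
\begin{enumerate}[(a)]
\item $\mu$ is a Cauchy distribution.
\item For every $g\in\GL_c$ there is $\alpha\in\Aff\cap\GL_c$ such that $g\cdot\mu=\alpha\cdot\mu$.
\item $\mu$ has Knight's property, and $h\cdot\mu=\mu$ for some $h\in\GL_c$ with $h\ne I$.
\end{enumerate}
\end{thm}

The second condition in (c) cannot be omitted.

\begin{thm}\label{thm:fail}
Let $\nu_1,\ldots,\nu_m$ be Cauchy distributions on $\C^p$.
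There are Cauchy distributions $\gamma_1,\ldots,\gamma_m$ on $H$ such that $(z_1,\ldots,z_p)$ has the law $\nu_i$ under $\gamma_i$, and such that for every $g\in\GL$ a single $\alpha\in\Aff$ satisfies
$$
g\cdot\gamma_i=\alpha\cdot\gamma_i\qquad(i=1,\ldots,m).
$$
Thus every mixture of the $\gamma_i$ has Knight's property.
The nondegenerate distributions that have Knight's property and are not Cauchy are weakly dense among all Borel probability measures on $H$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:char}]
\noindent [Existence]
Let $\mu=\gamma_A$ and $g\in\GL_c$.
Choose a multiple $u$ of $g'z_0$ such that $A(u)=A(z_0)$ and $A(u,z_0)$ is real.
Put $w=z_0-u$ and $Tv=v-2A(v,w)w/A(w)$, or $T=I$ if $w=0$.
Then $T$ is a bounded involution that preserves $A$ and sends $z_0$ to $u$, and $T-I$ has rank at most one.
By Lemma \ref{lem:trans}, (a) implies (b).

If (b) holds, then $K_\mu$ is transitive by the proof of Lemma \ref{lem:trans}.
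Taking $h=\alpha^{-1}g$ for a non-affine $g\in\GL_c$ gives (c). \vspace{0.3cm}

\noindent [Uniqueness]
Assume (c), and write $K=K_\mu$.
Thus $K$ is transitive on $E\setminus\{0\}$ and contains an operator $T\ne I$ with $T-I$ compact.
We first produce a symmetry that differs from $I$ by an operator of finite rank.
From it we construct a covariance form, and then we identify $\mu$.

Part (i) of the next lemma is the compactness argument of \citet{dun87} and \citet{kat}.
The counting of zeros in part (ii) is adapted from \citet{shk}.
The spectrum of an operator is denoted by $\sigma(\cdot)$.

\begin{lem}\label{lem:rec}
(i) Every finite-dimensional subspace $F$ of $E$ has an inner product for which all $T\in K$ with $TF=F$ act as similitudes.

(ii) If $T\in K$, and $N$ is a closed subspace with $TN=N$ and $\sigma(T|_N)=\{1\}$, then $T|_N=I$.
\end{lem}

\begin{proof}
(i) Consider the group of restrictions $T|_F$ whose determinant has modulus one.
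If it is unbounded, a sequence $T_n|_F/\|T_n|_F\|$ converges to a singular operator $S\ne0$.
Take $u\ne0$ with $Su=0$ and $v$ with $Sv\ne0$.
Then $T_nu/T_nv\to0$ almost surely, although these variables have the law of $u/v$.
This contradicts nondegeneracy.
So the group has compact closure, and we may average an inner product over that closure.

(ii) The operator $L=\log(T|_N)$ has spectrum $\{0\}$.
Hence $\|e^{tL}\|\le C_\varepsilon e^{\varepsilon|t|}$ for every $\varepsilon>0$ and $t\in\C$.
Fix $u,v\in N$ with $v\ne0$, and write $T=g'$.
The sequence $\xi_n=\mathrm{Re}(T^nu/T^nv)=\xi_0\circ M_g^n$ is stationary.

Suppose that $\mu(\xi_0\ne\xi_1)>0$.
Then for some rational $r$ the event $(\xi_0-r)(\xi_1-r)<0$ has positive probability.
By Birkhoff's theorem there is a point $z$, with $(T^nv)(z)\neq0$ for all $n\ge0$, at which $(\xi_n-r)(\xi_{n+1}-r)<0$ for a set of $n$ of positive density.
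Put
$$
\phi(t)=\{e^{tL}(u-rv)\}(z),\quad \psi(t)=(e^{tL}v)(z),\quad
f(t)=\phi(t)\overline{\psi(\bar t)}+\overline{\phi(\bar t)}\psi(t).
$$
The function $f$ is entire of exponential type zero and real on the real axis, and $f(n)=2|\psi(n)|^2\{\xi_n(z)-r\}$.
It is therefore not identically zero, and its number of zeros in $[0,n]$ grows at least linearly.
This contradicts Jensen's formula.

Applying this also to $iu$, we obtain $Tu/Tv=u/v$ almost surely.
Put $\rho=Tv/v$.
By separability, almost every $z$ satisfies $(Tu)(z)=\rho(z)u(z)$ for all $u\in N$ at once, and $v(z)\ne0$.
For such $z$ the operator $T-\rho(z)I$ does not map $N$ onto $N$, so $\rho(z)=1$.
Nondegeneracy now gives $Tv=v$.
\end{proof}

\begin{lem}\label{lem:rank}
There is $S\in K$ such that $S-I$ is non-zero and has finite rank.
\end{lem}

\begin{proof}
Let $T\in K$ with $T-I$ compact and non-zero, and write $\sigma=\sigma(T)$.
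The points of $\sigma\setminus\{1\}$ are isolated eigenvalues with finite-dimensional spectral subspaces.
If $\sigma$ is finite, Lemma \ref{lem:rec}(ii) shows that $T-I$ has finite rank.
So assume that $\sigma$ is infinite.
By Lemma \ref{lem:rec}(i) any two eigenvalues have the same modulus.
They accumulate at $1$, so $\sigma$ lies on the unit circle.

\emph{Step 1: an integer polynomial.}
Let $\bar\sigma$ be the complex conjugate of $\sigma$, and let $\Lambda=\{s/t\,;\,s,t\in\sigma\}$.
This is a countable compact subset of the circle, and its accumulation points lie in $\sigma\cup\bar\sigma$.
We use the following theorem of \citet{fek}: if a compact set is symmetric about the real axis and has logarithmic capacity less than one, then some non-zero polynomial with integer coefficients has modulus less than one on it.
Countable compact sets have capacity zero, so there is a non-zero $q_0\in\mathbb{Z}[t]$ with $\theta=\max_\Lambda|q_0|<1$.

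Fix an eigenvalue $\lambda\ne1$.
Choose an eigenvalue $\lambda_1\ne1$ so close to $1$ that $\zeta=\lambda_1/\lambda$ satisfies
$$
q_0(\zeta)\ne0,\qquad \zeta\notin\sigma\cup\bar\sigma .
$$
This is possible because $\bar\lambda$ is isolated in $\sigma\cup\bar\sigma$.
Then $\Lambda_0=\Lambda\setminus\{\zeta,\bar\zeta\}$ is compact.
Apply Weierstrass' theorem in the variable $t+t^{-1}$ and multiply by a power of $t$.
This gives a real polynomial $f$ with $|f(\zeta)|=1$ and $|f|\le|q_0(\zeta)|$ on $\Lambda_0$.

Let $f_k=2|q_0(\zeta)|^{-k}f^k$.
The product $q_0^kf_k$ has modulus $2$ at $\zeta$ and at most $2\theta^k$ on $\Lambda_0$.
Rounding the coefficients of $f_k$ to integers changes this product by at most $(k\deg f+1)\theta^k$ on $\Lambda$.
For large $k$ we obtain $q\in\mathbb{Z}[t]$ with
$$
|q(\zeta)|=|q(\bar\zeta)|>1>\max_{\Lambda_0}|q|.
$$

\emph{Step 2: two spectral projections.}
Let $D(V)=TVT^{-1}$, acting on the bounded operators $V$ on $E$.
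Left and right multiplications commute, so $\sigma(D)\subset\Lambda$.
Let $\Pi$ and $P$ be the Riesz projections of $D$ and of $T/\lambda$ for the parts of their spectra in $\{\zeta,\bar\zeta\}$.
By the spectral radius formula,
\begin{equation}
\|q(D)^k(I-\Pi)\|\to0,\qquad \bigl\|\{q(D)^k|_{\ran\Pi}\}^{-1}\bigr\|\to0\qquad(k\to\infty), \label{eq:split}
\end{equation}
and the same holds with $T/\lambda$ and $P$ in place of $D$ and $\Pi$.

The range of $\Pi$ is a finite-dimensional space of operators of finite rank.
To see this, take $0<\delta<\mathrm{dist}(\zeta,\sigma\cup\bar\sigma)$.
Write $E=F\oplus N$, where $N$ is the spectral subspace of $T$ for the points within $\delta$ of $1$ and $F$ is the finite-dimensional complementary one.
The operators on $E$ split into four $D$-invariant blocks.
On the three blocks that involve $N$, the spectrum of $D$ lies within $\delta$ of $\sigma\cup\bar\sigma$, so $\Pi$ vanishes on them.

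\emph{Step 3: elements of $K$ near $I$.}
Take non-zero $u,v$ with $Tu=\lambda u$ and $Tv=\lambda_1v$, so that $Pv=v$.
We use a category argument of the kind due to \citet{eff}.
The conjugacy class of $T$ in $K$ is norm-separable, because the compact operators are.
Let $(U_i)$ be a countable base of this class.
For a subset $U$ of the class, put
$$
W(U)=\{Ru\,;\,R\in K,\ RTR^{-1}\in U\}.
$$
Each set $W(U_i)\setminus\mathrm{int}\,\mathrm{cl}\,W(U_i)$ is nowhere dense.
By Baire's theorem and transitivity, some $R_0u$ with $R_0\in K$ lies in none of them.
Thus $R_0u\in\mathrm{int}\,\mathrm{cl}\,W(U)$ for every neighbourhood $U$ of $R_0TR_0^{-1}$.
Since $W(R_0UR_0^{-1})=R_0W(U)$, we have $u\in\mathrm{int}\,\mathrm{cl}\,W(U)$ for every neighbourhood $U$ of $T$.

Hence there are $T_n\to T$ in $K$, numbers $t_n>0$ and vectors $v_n\to v$ such that $T_n(u+t_nv_n)=\lambda(u+t_nv_n)$.
The operators $V_n=T^{-1}T_n-I$ tend to zero, and
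$$
V_nu/t_n=T^{-1}(\lambda I-T_n)v_n\longrightarrow(\lambda/\lambda_1-1)v\ne0 .
$$
So the set $\mathcal{V}=\{V\,;\,I+V\in K\}$ contains arbitrarily small $V$ for which $Vu$ lies in the cone
$$
\mathcal{C}=\{w\in E\,;\,w\ne0,\ \|(I-P)w\|\le\|Pw\|\}.
$$

\emph{Step 4: a one-parameter subgroup.}
Write $q(t)^k=\sum_jn_jt^j$ and define
$$
\Psi_k(V)=\prod_j\{T^j(I+V)T^{-j}\}^{n_j}-I,
$$
with the factors in a fixed order.
The $n_j$ are integers, so $\Psi_k$ maps $\mathcal{V}$ into itself.
For fixed $k$ and $V\to0$,
\begin{equation}
\Psi_k(V)=q(D)^kV+O(\|V\|^2),\qquad
\Psi_k(V)u=q(T/\lambda)^kVu+O(\|V\|\,\|Vu\|). \label{eq:word}
\end{equation}
Indeed, $\Psi_k(V)$ is an absolutely convergent power series in the finitely many operators $D^jV$, and the last factor of each monomial satisfies $(D^jV)u=(T/\lambda)^jVu$.

Suppose that $\|\Pi V\|=o(\|V\|)$ as $V\to0$ in $\mathcal{V}$.
Fix $k$ so large that $\|q(D)^k(I-\Pi)\|\le1/4$ and that $q(T/\lambda)^k$ multiplies norms by at most $1/4$ on $\ker P$ and by at least $4$ on $\ran P$.
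By (\ref{eq:word}), every sufficiently small $V\in\mathcal{V}$ with $Vu\in\mathcal{C}$ satisfies
$$
\|\Psi_k(V)\|\le\tfrac12\|V\|,\quad
\|P\Psi_k(V)u\|\ge2\|PVu\|,\quad
\|(I-P)\Psi_k(V)u\|\le\|PVu\|.
$$
In particular $\Psi_k(V)u\in\mathcal{C}$, so the estimates can be iterated.
Starting from an operator given by Step 3, the iterates tend to zero while their values at $u$ are unbounded.
This is impossible.

There are therefore $\eta>0$ and non-zero $V_n\to0$ in $\mathcal{V}$ with $\|\Pi V_n\|\ge\eta\|V_n\|$.
For each $k$, choose $n=n(k)$ so large that $X_k=\Psi_k(V_n)$ satisfies $\|X_k\|\le1/k$ and $\|X_k-q(D)^kV_n\|\le\|V_n\|$.
By (\ref{eq:split}), the ratio $\|(I-\Pi)X_k\|/\|V_{n(k)}\|$ is bounded and $\|\Pi X_k\|/\|V_{n(k)}\|\to\infty$.
Since $\ran\Pi$ is finite-dimensional, a subsequence of $X_k/\|X_k\|$ converges in norm to a non-zero $X\in\ran\Pi$.
Along this subsequence,
$$
(I+X_k)^{\lfloor t/\|X_k\|\rfloor}\longrightarrow e^{tX}\qquad(t>0).
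$$
Thus $e^{tX}\in K$.
As $X$ has finite rank, we may take $S=e^{tX}$ with $t$ small.
\end{proof}

Let $G$ be the normal subgroup of $K$ formed by the $S$ for which $S-I$ has finite rank.

\begin{lem}\label{lem:form}
There is a positive definite Hermitian form $A$ on $E$ which is preserved by $G$ and for which every element of $K$ is a similitude.
\end{lem}

\begin{proof}
The linear span $\mathcal{A}$ of $\{S-I\,;\,S\in G\}$ is an algebra, and it is non-zero by Lemma \ref{lem:rank}.
Given $S_1,\ldots,S_k\in G$, let $N$ be their common fixed space, which has finite codimension.
Choose a finite-dimensional $F$ that contains the ranges of the $S_i-I$ and satisfies $F+N=E$ and $F\cap N\ne\{0\}$.
The $S_i$ preserve $F$.
They are unitary for the inner product of Lemma \ref{lem:rec}(i), because they fix a non-zero vector.

Restriction to $F$ therefore identifies the span of $\{S-I\,;\,S\in\langle S_1,\ldots,S_k\rangle\}$ with a $*$-algebra of matrices, without changing ranges or traces.
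It follows that $(S-I)^*=S^{-1}-I$ defines an involution on $\mathcal{A}$, and that every finite subset of $\mathcal{A}$ lies in such a matrix algebra.
In particular, $\tr(a^*a)>0$ for $a\ne0$.
The involution commutes with conjugation by $K$.

Let $e=e^*=e^2$ be a non-zero projection in $\mathcal{A}$ of least rank $r$.
By transitivity, every vector of $E$ is in the range of a conjugate of $e$.
Let $F_0$ be any subspace with $r<\dim F_0<\infty$.
The support projection $f\in\mathcal{A}$ of a suitable finite sum of conjugates of $e$ satisfies $fE\supset F_0$.
The algebra $\mathcal{B}=f\mathcal{A}f$ acts faithfully on $fE$, so it is a finite-dimensional unital $*$-algebra of matrices.
We can thus write
$$
fE=\bigoplus_i\C^{n_i}\otimes\C^{r_i},\qquad \mathcal{B}=\bigoplus_iM_{n_i}(\C)\otimes I .
$$

Let $0\neq u\in fE$, and let $e_1$ be a conjugate of $e$ with $e_1u=u$.
The spectral projection of $fe_1f$ for the eigenvalue $1$ lies in $\mathcal{B}$, fixes $u$ and has rank at most $r$.
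So it has rank $r$ and is minimal.
The range of a minimal projection of $\mathcal{B}$ has the form $x\otimes\C^{r_i}$.
Since these ranges cover $fE$, there is only one summand, $r_1=r$, and every tensor in it is elementary.
As $\dim fE>r$, we have $n_1\ge2$, and hence $r=1$.
Thus $\mathcal{B}$ contains all operators on $fE$.
Since $F_0$ was arbitrary, $\mathcal{A}u_0=E$, where $u_0$ spans the range of $e$.

For $a\in\mathcal{A}$, the operator $ae$ is determined by $au_0$.
So we may define
$$
A(au_0,bu_0)=\tr\{(be)^*ae\}\qquad(a,b\in\mathcal{A}).
$$
This form is positive definite.
It satisfies $A(av,w)=A(v,a^*w)$ for $a\in\mathcal{A}$, which is equivalent to invariance under $G$.
Any $G$-invariant Hermitian form $B$ satisfies
$$
B(au_0,bu_0)=B(eb^*aeu_0,u_0)=A(au_0,bu_0)B(u_0),
$$
so it is a multiple of $A$.
Since $G$ is normal, this applies to $B=A\circ T$ for every $T\in K$.
\end{proof}

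We next prove that, for $v\ne0$,
\begin{equation}
\int (u/v)\,d\mu=A(u,v)/A(v)\qquad\mbox{whenever $u/v$ is integrable.} \label{eq:meanmu}
\end{equation}
Let $G_v$ be the group of $S\in G$ that have $v$ as an eigenvector.
Write $Sv=\chi(S)v$, so that $|\chi(S)|=1$, and put
$$
F_v=\{w\in E\,;\,Sw=\chi(S)w\mbox{ for all }S\in G_v\}.
$$
Normality gives $F_{Tv}=TF_v$ for $T\in K$.
An element $S\ne I$ of $G$ has an eigenvalue other than $1$, and the corresponding eigenspace is finite-dimensional.
By transitivity, every $v$ lies in an eigenspace of this kind, and all the $F_v$ have the same finite dimension.
If $0\ne w\in F_v$, then $F_w\subset F_v$, and hence $F_w=F_v$.
So any $T\in K$ with $Tv=w$ preserves $F_v$.

After rescaling, the elements of $K$ that preserve $F_v$ give a group of $A$-unitary maps which is transitive on the lines of $F_v$, and therefore on those of its dual.
Evaluation at a point $z$ with law $\mu$ defines a random line in this dual.
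Its law is invariant under the compact closure of the group, so it is uniform by uniqueness of the invariant measure.
The same line is generated in law by a circular Gaussian vector with covariance $A|_{F_v}$.
By (\ref{eq:mean}), this proves (\ref{eq:meanmu}) for $u\in F_v$.

For a general $u$, choose $S_1,\ldots,S_k\in G_v$ such that the operators $S_i/\chi(S_i)$ have common fixed space $F_v$.
The group they generate lies in $K$, fixes $v$ and preserves $A$.
It therefore preserves the integrability of $u/v$ and both sides of (\ref{eq:meanmu}).
The orbit of $u$ spans a finite-dimensional space, on which the group has compact closure.
Averaging over that closure replaces $u$ by an element of $F_v$ without changing either side.
This proves (\ref{eq:meanmu}).

Now let $u,v$ be linearly independent and put $\xi=u/v$.
By Fubini's theorem, $1/(\xi-t)=v/(u-tv)$ is integrable for almost every $t\in\C$.
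For these $t$,
$$
\int\frac{d\mu}{\xi-t}=\frac{A(v,u-tv)}{A(u-tv)} .
$$
By (\ref{eq:mean}), the same formula holds for the ratio of two circular Gaussian variables whose covariances are those of $u$ and $v$ under $A$.
The left side determines the law of $\xi$, since its distributional derivative $\partial/\partial\bar t$ is $-\pi$ times that law.
So $\xi$ has the law of the Gaussian ratio.

Finally, let $(Y_j)_{j\ge0}$ be a circular Gaussian sequence with covariances $A(z_j,z_k)$.
Taking $v=z_0$ and using the Cram\'er--Wold theorem, we see that $(Y_j/Y_0)_{j\ge1}$ has the finite-dimensional distributions of $\mu$.
Hence $\sum|Y_j|^2<\infty$ almost surely, and $\mu$ is the law of (\ref{eq:cauchy}).
No non-zero continuous functional of $(Y_j)$ vanishes almost surely, because $\mu$ is nondegenerate.
This proves (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
We may assume that $m\ge2$.
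We construct a Hilbert space, again denoted by $E$, with $m$ covariance forms whose common similitudes are transitive.
The method is borrowed from operator algebras.
The space is built on an inductive limit like those of \citet{bra}, and the similitudes come from an approximate intertwining in the manner of \citet{ell}. \vspace{0.3cm}

\noindent [Construction]
Let $E_0=\C$ and $E_n=E_{n-1}^m$, with the Euclidean norm $|\cdot|$.
For $n\ge1$ and $x=(x_1,\ldots,x_m)\in E_n$, let $s_n(x)$ be the column vector with entries $|x_i|^2$.
Let $\Theta$ be the $m\times m$ matrix with all entries $1/m$, and put
$$
\varepsilon_n=8^{-n},\qquad Q_n=(1-\varepsilon_n)I+\varepsilon_n\Theta,\qquad
Q_n^{-1}=(I-\varepsilon_n\Theta)/(1-\varepsilon_n).
$$
Define forms $A_1,\ldots,A_m$ on $E_n$ as the entries of
$$
\mathbf{A}(x)=Q_ns_n(x).
$$
Then $\sum_iA_i(x)=|x|^2$ and $A_i(x)\ge\varepsilon_n|x|^2/m$.
Products and quotients of $m$-vectors will be taken entrywise.

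For $c\in[1/2,2]^m$, let $(b_{ij})=Q_{n+1}^{-1}\,\mathrm{diag}(c)\,Q_n$.
The entries $q_{ij}$ of $Q_n$ are at least $8\varepsilon_{n+1}/m$, and each column sums to one.
Hence
$$
(1-\varepsilon_{n+1})b_{ij}=c_iq_{ij}-\frac{\varepsilon_{n+1}}{m}\sum_kc_kq_{kj}\ \ge\ \frac{q_{ij}}4 .
$$
Define $J_n^c:E_n\to E_{n+1}$ by letting the $i$th block of $J_n^cx$ be $(b_{i1}^{1/2}x_1,\ldots,b_{im}^{1/2}x_m)$.
Then $s_{n+1}(J_n^cx)=(b_{ij})s_n(x)$.
Replacing $c$ by $\tilde c\in[1/2,2]^m$ changes $b_{ij}$ by at most $2q_{ij}\|c-\tilde c\|_\infty$, and so changes $b_{ij}^{1/2}$ by at most $2q_{ij}^{1/2}\|c-\tilde c\|_\infty$.
Thus
\begin{equation}
\mathbf{A}(J_n^cx)=c\,\mathbf{A}(x),\qquad |J_n^cx-J_n^{\tilde c}x|\le2\|c-\tilde c\|_\infty|x|. \label{eq:J}
\end{equation}

The map $J_n^{(1,\ldots,1)}$ preserves $\mathbf{A}$ and the norm, and we use it to regard $E_n$ as a subspace of $E_{n+1}$.
The forms extend by continuity to the completion $\mathcal{L}$ of $\bigcup_{n\ge1}E_n$.
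Let $P_n$ be the orthogonal projection of $\mathcal{L}$ onto $E_n$ for $n\geq1$, and let $P_0=0$.
With $R=3m$, define the separable Hilbert space
$$
E=\Bigl\{x\in\mathcal{L}\,;\ \|x\|^2=\sum_{n\ge1}R^{2n}|P_nx-P_{n-1}x|^2<\infty\Bigr\}.
$$
Each $A_i$ is of trace class on $E$, because $\sum_nm^nR^{-2n}<\infty$.
It is also positive definite, since for $x\ne0$ and large $n$,
$$
A_i(x)^{1/2}\ge A_i(P_nx)^{1/2}-|x-P_nx|\ge(8^{-n}/m)^{1/2}|P_nx|-R^{-n}\|x\|>0 .
$$

Call a non-negative sequence $(\delta_n)$ \emph{small} if $\sum R^{2n}\delta_n^2<\infty$.
Shifts of a small sequence are small, and so are its tail sums $\sum_{k\ge n}\delta_k$, by Young's inequality.
Hence an element $x$ of $\mathcal{L}$ belongs to $E$ if and only if its distances from the $E_n$ form a small sequence. \vspace{0.3cm}

\noindent [Transitivity]
A \emph{block unitary} of $E_n$ is a direct sum of $m$ unitary maps of $E_{n-1}$.
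It preserves $\mathbf{A}$.
Conversely, $\mathbf{A}(x)$ determines the lengths of the blocks of $x\in E_n$, because $Q_n$ is invertible.
This gives two facts for $n\ge2$.
\begin{enumerate}[(1)]
\item[(U1)] If two linear maps $\phi,\psi$ into $E_n$ satisfy $\mathbf{A}\circ\phi=\mathbf{A}\circ\psi$, then $\psi=U\phi$ for a block unitary $U$.
\item[(U2)] If $x,y\in E_n$, $\mathbf{A}(x)=\mathbf{A}(y)$ and all blocks of $y$ have length at least $\kappa>0$, then $y=Vx$ for a block unitary $V$ such that $V-I$ has norm at most $|x-y|/\kappa$.
\end{enumerate}
For (U2), use in the $i$th block an element of $\mathrm{SU}(2)$ acting on a plane that contains $x_i$ and $y_i$.
Such an element moves all unit vectors of the plane by the same distance.

\begin{lem}\label{lem:joint}
The operators in $\GL(E)$ that are similitudes of every $A_i$ form a group which is transitive on $E\setminus\{0\}$.
\end{lem}

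\begin{proof}
Since $E\setminus\{0\}$ is connected, it suffices to show that the orbits are open.
So let $u,v\ne0$ with $\mathbf{A}(v)/\mathbf{A}(u)\in(1/2,2)^m$.
Put $w_n=P_nu$ for even $n$ and $w_n=P_nv$ for odd $n$.
The sequence $\delta_n=|w_{n+2}-w_n|$ is small.

Along even and odd $n$, both $\mathbf{A}(w_n)$ and $s_n(w_n)=Q_n^{-1}\mathbf{A}(w_n)$ converge to $\mathbf{A}(u)$ and $\mathbf{A}(v)$ respectively.
There is thus $n_0\ge2$ such that, for $n\ge n_0$, the blocks of $w_n$ have length at least some fixed $\kappa>0$, and
$$
c_n=\frac{\mathbf{A}(w_{n+1})}{\mathbf{A}(w_n)}\in[1/2,2]^m,\qquad
\|c_{n+1}-1/c_n\|_\infty=\Bigl\|\frac{\mathbf{A}(w_{n+2})-\mathbf{A}(w_n)}{\mathbf{A}(w_{n+1})}\Bigr\|_\infty\le C\delta_n .
$$
Here and below, $C$ denotes constants that do not depend on $n$.

We construct linear maps $T_n:E_n\to E_{n+1}$ for $n\ge n_0$ such that
\begin{equation}
\mathbf{A}\circ T_n=c_n\mathbf{A},\qquad T_nw_n=w_{n+1},\qquad |T_{n+1}T_nx-x|\le C\delta_n|x|\quad(x\in E_n). \label{eq:inter}
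\end{equation}
The first condition implies $|T_nx|\le\sqrt2|x|$.
By (U1), we can take for $T_{n_0}$ the map $J_{n_0}^{c_{n_0}}$ followed by a suitable block unitary.

Suppose that $T_n$ has been chosen.
By (U1), a block unitary $U$ of $E_{n+2}$ satisfies $UJ_{n+1}^{1/c_n}T_nx=x$ for all $x\in E_n$.
Put $\tilde T=UJ_{n+1}^{c_{n+1}}$.
By (\ref{eq:J}),
$$
|\tilde TT_nx-x|\le2\sqrt2\,\|c_{n+1}-1/c_n\|_\infty|x|\le C\delta_n|x| .
$$
Taking $x=w_n$ shows that $|\tilde Tw_{n+1}-w_{n+2}|\le C\delta_n$.
Also $\mathbf{A}(\tilde Tw_{n+1})=\mathbf{A}(w_{n+2})$.
So (U2) gives a block unitary $V$, within $C\delta_n$ of $I$, with $V\tilde Tw_{n+1}=w_{n+2}$.
Set $T_{n+1}=V\tilde T$.
The only bound on $T_n$ used in this step is $\sqrt2$, so the constant in (\ref{eq:inter}) does not grow with $n$.

On $E_n$ we have
$$
T_{n+2}-T_n=T_{n+2}(I-T_{n+1}T_n)+(T_{n+2}T_{n+1}-I)T_n .
$$
For $x\in E$, the vectors $y_n=T_nP_nx\in E_{n+1}$ therefore satisfy
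$$
|y_{n+2}-y_n|\le\sqrt2\,|P_{n+2}x-P_nx|+C(\delta_n+\delta_{n+1})|x| .
$$
The right side is a small sequence.
Hence $y_n$ converges in $\mathcal{L}$ to a limit $Tx$ along even $n$ and to a limit $Sx$ along odd $n$, and both limits lie in $E$.
The linear maps $T$ and $S$ are bounded for $|\cdot|$, so they are bounded on $E$ by the closed graph theorem.

For even $n$,
$$
T_{n+1}P_{n+1}Tx=T_{n+1}P_{n+1}(Tx-y_n)+T_{n+1}T_nP_nx\longrightarrow x
$$
in $\mathcal{L}$.
Thus $ST=I$, and in the same way $TS=I$.
Passing to the limit in (\ref{eq:inter}) gives $Tu=v$ and $\mathbf{A}\circ T=\{\mathbf{A}(v)/\mathbf{A}(u)\}\mathbf{A}$.
\end{proof}

\noindent [Marginals and density]
Write $\nu_i$ as the law of $(Y_1,\ldots,Y_p)/Y_0$, where $(Y_0,\ldots,Y_p)$ has a positive definite covariance form $\Sigma_i$ on $\C^{p+1}$.
For large $n$, the forms $\sum_j(Q_n^{-1})_{ij}\Sigma_j$ are positive definite and $\dim E_{n-1}\ge p+1$.
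These forms can then be written as $|\phi_i(\cdot)|^2$ with linear maps $\phi_i:\C^{p+1}\to E_{n-1}$.
The map $\phi=(\phi_1,\ldots,\phi_m)$ into $E_n\subset E$ is injective and satisfies $A_i\circ\phi=\Sigma_i$.

Identify $E$ with the dual of $H\oplus\C$ by a bounded linear isomorphism that takes the images under $\phi$ of the standard basis to $z_0,\ldots,z_p$.
The $A_i$ remain positive definite and of trace class, and $\gamma_i=\gamma_{A_i}$ has the marginal $\nu_i$.
Given $g\in\GL$, Lemma \ref{lem:joint} provides $T\in\bigcap_iK_{\gamma_i}$ with $Tz_0=g'z_0$.
By Lemma \ref{lem:trans}, the affine map with $\alpha'=T^{-1}g'$ serves for every $i$.

It remains to prove density.
Consider the measures $\sum_{i\le m}\omega_i\delta_{\tau_i}$ with $m\ge2$, positive weights $\omega_i$ and distinct points $\tau_i$ in some $\C^p\subset H$.
They are weakly dense.
Given one of them, let $\nu_i$ be the law of $\tau_i+sZ$, where $Z$ is standard Cauchy on $\C^p$.
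For small $s>0$ the density of $\sum\omega_i\nu_i$ has more than one local maximum, so $\mu=\sum\omega_i\gamma_i$ is not Cauchy.
Multiply all coordinates after the $p$th by $t>0$.
This is an invertible linear map, so the image of $\mu$ is still nondegenerate, has Knight's property and is not Cauchy.
Letting $t\to0$ and then $s\to0$ gives the required approximation.
\end{proof}

\section{Relationships with existing families}

A Cauchy distribution on $H$ is the law of $\tau+W/W_0$, where $\tau\in H$, $W$ is a nondegenerate circular Gaussian vector and $W_0$ is an independent standard complex normal variable.
In real terms it is a $t$-distribution with two degrees of freedom, as \citet{kat} observed on $\C^p$.
It belongs to the elliptical family of laws of $\tau+\rho W$, with $\rho>0$ independent of $W$.
Each of these laws is preserved by a reflection in a hyperplane.
By Theorem \ref{thm:char}, only the Cauchy members have Knight's property.

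Products of univariate Cauchy distributions are another infinite-dimensional version of the Cauchy family \citep[see, e.g.,][for the real case]{lie}.
A product of Cauchy distributions on $\C$ that is concentrated on $H$ is preserved by reflecting one coordinate in its centre.
It is not Cauchy in the sense of (\ref{eq:cauchy}), since a Cauchy density on $\C^2$ does not factorize.
It therefore does not have Knight's property.
In the other direction, the non-Cauchy mixtures in Theorem \ref{thm:fail} cannot be invariant under an exchange of two coordinates.
Nor can they be invariant under a non-trivial rotation $(z_j)\mapsto(e^{i\theta_j}z_j)$ with $\theta_j\to0$.

The family of \citet{kni76b} corresponds to real Gaussian variables in (\ref{eq:cauchy}).
Lemma \ref{lem:trans} and Theorem \ref{thm:fail} hold for it with the same proofs, on replacing unitary maps by orthogonal maps and $\mathrm{SU}(2)$ by $\mathrm{SO}(2)$.
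So their characterization also fails on the real space $\ell^2$.
We do not claim a real version of Theorem \ref{thm:char}, whose proof uses the local integrability of $1/|z|$ on $\C$.

Lemma \ref{lem:trans} makes the question treated here an analogue of Mazur's rotations problem, which asks whether a separable Banach space whose isometries are transitive on the unit sphere is a Hilbert space \citep[see][]{cfr}.
The closest precedent we know for the equivalence of (a) and (b) is due to \citet{cab}.
He proved that a normed space is an inner product space if the isometries that are finite-rank perturbations of the identity are transitive on its unit sphere.
Groups of such isometries were studied further by \citet{fer}.
In Theorem \ref{thm:char} no invariant norm is given in advance, and (c) requires only one perturbation, which need only be compact.

Theorems \ref{thm:char} and \ref{thm:fail} do not classify all distributions with Knight's property.
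In particular, we do not know whether each of them is a mixture of Cauchy distributions.

\end{document}
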